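# How Tight Can The Reins Be? The Exact Task Representation Shift Needed For Monotonic Improvement In Context-Based Offline Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based offline meta reinforcement learning trains a task encoder and a policy in alternation. Zhang et al. (2025) call the per-round change of the encoder *task representation shift*. They give conditions for monotonic improvement when it is bounded and ask for better ways to control it. We determine the limit of every such control for discrete representations. We give a closed formula for the worst-case shift needed to reach a better encoder–policy pair, in terms of the spare representation capacity, the gain in return and the tolerated temporary loss. Our lower and upper bounds match up to 20 symbols and $2/K$ in shift, where $K$ is the number of symbols each pair uses. Two sharp consequences follow for training with shift at most $\beta$ in total variation. Without spare symbols, monotonic training can guarantee exactly the fraction $\max\{1/(2-\beta),\sqrt\beta\}$ of the optimal return as $K\to\infty$. To guarantee the best $K$-symbol return, an alphabet of size $(2-\sqrt\beta)K+O_\beta(1)$ is necessary and sufficient. The lower bounds hold with unlimited data and computation.

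## 1 Introduction

Offline reinforcement learning (RL) learns from logged data, and offline meta RL asks the resulting agent to adapt across tasks. In context-based offline meta RL (COMRL), an encoder compresses a context into a representation $Z$ of the task $M$, and a policy acts on that representation. The two are updated in turn, with the encoder usually trained to increase the mutual information $I(Z;M)$.

Zhang et al. (2025) observed that the movement of the encoder enters the performance difference between consecutive rounds. They bound this movement by a threshold and prove that a round improves the return when the policy gain and the encoder's sample size are large enough. They leave open how much a better control of the shift could achieve.

A guarantee for one round does not say where training ends up. We therefore ask: **how good an agent can be reached by improving monotonically with bounded shift?**

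The obstacle is that a symbol cannot serve its old and its new meaning at once. An agent halfway between two good representations can be worse than both, and then monotonic training must jump over the middle. We compute how large the jump has to be.

- **An exact law.** Theorem 4.4 gives a problem on which every method needs a shift of at least $\beta^*-2/K$, for an explicit $\beta^*$. Theorem 4.5 shows that $\beta^*$ suffices on every problem, given 20 more symbols.
- **The price in capacity.** The threshold for losing nothing is $(2-\sqrt\beta)K$ symbols (Corollary 4.6).
- **The price in return.** With no spare symbols, the optimal guarantee is $\max\{1/(2-\beta),\sqrt\beta\}$ (Theorem 4.7).

The lower bounds cover every encoder loss, update schedule and policy learner.

## 2 Related Works

**Context-Based Offline Meta RL.** Encoder objectives such as those of Li et al. (2021) and Yuan & Lu (2022) were unified through $I(Z;M)$ by Li et al. (2024). Nakhaei et al. (2026) bound the value error of a given representation. The closest work is Zhang et al. (2025), from which we take the notion of shift, the finite representation space and the meaning of monotonicity. Their results are sufficient conditions. To our knowledge, no lower bound on the necessary shift was known.

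**Performance Improvement Guarantee.** Limiting the update underlies guarantees for policies (Kakade & Langford, 2002; Schulman et al., 2015) and for learned models (Ji et al., 2022). Shi et al. (2026) exhibit representation traps caused by feedback from the policy to the data. Our obstacle persists when the whole problem is known.

**Reconfiguration And Consistency.** Our lower bounds have combinatorial antecedents as $\beta\to0$. Swap local search for monotone submodular functions has ratio $1/2$ (Nemhauser et al., 1978). Doubling the capacity connects two set covers (Ito et al., 2011). Ohsaka & Matsuoka (2022) study gradual exchanges between submodular solutions and give an instance where direct exchanges retain only $3/4$ of the value. Guruswami et al. (2023) build reconfiguration paths that imitate a random order, an idea we also use.

These works, like those on bounded recourse (Dütting et al., 2024; Fu et al., 2026), limit the number of replaced elements. Here policies can be replaced freely, and only the probability mass that changes symbol is charged. Label-consistent clustering (Chakraborty et al., 2025; Gadekar et al., 2025) charges the same quantity, but seeks the best single update within a budget. Our contribution is the exact dependence on that budget over a whole run.

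## 3 Preliminaries

### 3.1 Problem Statement

A *problem* consists of finitely many tasks $m$, finitely many contexts $x$, and a joint law of $(m,x)$. Tasks are MDPs on common finite state and action spaces, with rewards in $[0,1]$ and discount $\gamma<1$. For a stationary policy $\pi$ with normalized discounted occupancy $d_\pi^m$, let

$$r(x,\pi)=\mathbb E\big[\,\mathbb E_{(s,a)\sim d^m_\pi}R_m(s,a)\mid x\,\big]\in[0,1].$$

### 3.2 Context-based OMRL

**Assumption 3.1.** The representation is a symbol $z\in[L]$, sampled from an encoder $q(\cdot|x)$. Each symbol selects an arbitrary stationary policy $\pi_z$.

An *agent* is a pair $P=(q,(\pi_z)_{z\in[L]})$, with return

$$J(P)=\mathbb E_x\sum_z q(z|x)\,r(x,\pi_z).$$

It is a *$K$-symbol agent* if its encoder uses at most $K$ symbols in total. A *relabeling* applies one permutation of $[L]$ to both the encoder and the policies.

The *task representation shift* between two encoders is

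$$\mathrm{sh}(q,q')=\mathbb E_x\,D_{TV}\big(q(\cdot|x),q'(\cdot|x)\big),$$

which is half the $\ell_1$ quantity of Zhang et al. (2025).

A *run* is a sequence of agents $P_0,P_1,\dots$, one per round. It is *monotonic* if $J(P_t)$ never decreases. It is *$\tau$-safe* if $J(P_t)\ge(1-\tau)J(P_0)$ for all $t$. Monotonic runs are $0$-safe.

## 4 Methods

We place a single restriction on training.

**Assumption 4.1.** The run is *$\beta$-reined* for some $\beta\in(0,1]$, meaning that $\mathrm{sh}(q_t,q_{t+1})\le\beta$ for all $t$.

Policies may change arbitrarily in every round. Section 8 contains all proofs.

### 4.1 A Lower Bound On Task Representation Shift

Consider moving between two $K$-symbol agents. Three numbers matter:

- the *shortage* $\sigma=2-L/K$, which is $1$ with no spare symbols and $0$ when both agents fit side by side;
- the relative *gain* $\delta$ of the target over the start;
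- the *tolerance* $\tau$.

**Definition 4.2 (Critical shift).** Let $\sigma,\tau\in[0,1]$ and $\delta\ge0$. If $\delta\ge\sigma$ or $(\sigma+\delta)^2\le4(\delta+\tau)$, set $\beta^*(\sigma,\delta,\tau)=0$. Otherwise set

$$w=\sqrt{(\sigma+\delta)^2-4(\delta+\tau)},\qquad h=\frac{2-\sigma+\delta+w}{2},$$

$$\beta^*(\sigma,\delta,\tau)=\min\left\{wh,\ \Big(\frac{w+\delta h}{1+\delta}\Big)^2\right\}.$$

**Definition 4.3 (Grid problem).** Let $\delta>0$ and $c=1/(1+\delta)$. The task is a uniform cell $(i,j)\in[K]^2$, and the context is the task itself. There is one state and there are $2K$ actions, one per row and one per column. In task $(i,j)$, row $i$ pays $c$, column $j$ pays $1$, and all other actions pay $0$. The *row agent* encodes $z=i$ and plays row $z$. The *column agent* encodes $z=j$ and plays column $z$.

The row agent has return $c$, and the column agent has the optimal return $1$. Both attain $I(Z;M)=\log K$, the maximum for $K$ symbols.

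**Theorem 4.4 (Necessary shift).** Let $K\le L\le2K$ and $\sigma=2-L/K$, and suppose that $\beta+2/K<\beta^*(\sigma,\delta,\tau)$. On the grid problem, every $\beta$-reined $\tau$-safe run from the row agent satisfies

$$J(P_t)\le1-\sigma(1-c)\qquad\text{for all }t.$$

To see where the formula comes from, suppose a fraction $v$ of the columns has no symbol. Then a fraction at least $\sigma-v$ of the rows has none either, so the return is at most $1-c\,v(\sigma+\delta-v)$. Safety therefore forbids an interval of values of $v$, of width $w$.

The two terms of $\beta^*$ are two ways to cross this interval. The first exchanges as few symbols as possible and moves every task that benefits. The second exchanges more symbols and moves only the tasks that would otherwise earn nothing.

### 4.2 A Matching Guarantee For Every Problem

**Theorem 4.5 (Sufficient shift).** Let $\sigma\in[0,1]$ and $L\ge(2-\sigma)K+20$. In any problem, let $P_{\rm old}$ and $P_{\rm new}$ be $K$-symbol agents with returns $J_{\rm old}>0$ and $J_{\rm new}=(1+\delta)J_{\rm old}$, where $\delta\ge0$. If $\beta\ge\beta^*(\sigma,\delta,\tau)$, then a $\beta$-reined $\tau$-safe run of $O(K/\beta)$ rounds leads from $P_{\rm old}$ to a relabeling of $P_{\rm new}$.

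If $\tau=0$ and $P_{\rm new}$ is no worse than some policy that ignores $z$, the run can be chosen monotonic.

The grid is thus asymptotically the hardest problem for every shortage, gain and tolerance. The proof first lets every old and new symbol be fractionally present, which makes any problem behave like the grid. It then rounds all but a constant number of symbols while preserving the relevant return and shift bounds exactly.

### 4.3 The Price Of Monotonic Performance Improvement

**Corollary 4.6 (Price in capacity).** If $L\ge(2-\sqrt\beta)K+20$, then in every problem, every $K$-symbol agent with positive return has a monotonic $\beta$-reined run to a best $K$-symbol agent. If $K\le L<(2-\sqrt{\beta+2/K})K$, then on some grid problem no such run from the row agent attains that return.

Without spare symbols, the price is paid in return. Let

$$\alpha(\beta)=\max\Big\{\frac1{2-\beta},\sqrt\beta\Big\}.$$

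**Theorem 4.7 (Price in return).** Let $L=K$, and let $J^\star$ be the optimal return.

(a) Let $\beta+2/K<1$ and $\alpha(\beta+2/K)<c<1$. On the grid problem, no monotonic $\beta$-reined run from the row agent exceeds $cJ^\star$.

(b) In every problem, every agent $P$ has an update $P'$ of shift at most $\beta$ with

$$J(P')-J(P)\ \ge\ \beta\Big(J^\star-\frac{J(P)}{\alpha(\beta)}\Big)-\frac{6J(P)}K .$$

Consequently, from every agent there is a monotonic $\beta$-reined run with

$$J(P_t)\ge\big(1-(1-\beta)^t\big)\Big(\alpha(\beta)-\frac6{\beta K}\Big)J^\star .$$

## 5 Numerical Illustration

The table evaluates $\beta^*$ for a target that is 5% better than the start.

| | $L=K$ | $L=1.25K$ | $L=1.5K$ |
|---|---|---|---|
| No loss allowed | 0.907 | 0.460 | 0.122 |
| 10% temporary loss allowed | 0.514 | 0.051 | 0 |

With a full alphabet, a monotonic gain of 5% can require changing the symbols of about 90% of the tasks in one round.

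## 6 Discussion

### 6.1 How Far Can The Existing Improvement Condition Go?

Zhang et al. (2025, Theorem 4.6) certify a round when the policy gain $\epsilon^*_{12}$ covers a penalty that is at least $\frac{4R_{max}L_z}{(1-\gamma)^2}\mathrm{sh}(q_t,q_{t+1})$. On the grid, the row policy forces the Lipschitz constant $L_z$ to be at least $1$, while $\epsilon^*_{12}\le R_{max}/(1-\gamma)$. Every certified round therefore has shift at most $1/4$, whatever threshold is chosen.

By Theorem 4.7(a), certified training can stall at the fraction $\alpha(1/4)+o(1)=4/7+o(1)$ of the optimum. This is consistent with their guarantee, which assumes that enough policy gain is available. A sharper condition can raise the fraction only by admitting larger shifts.

### 6.2 Can Training From Scratch Avoid The Barrier?

A learner that becomes good early must choose between rows and columns before it knows which is better. In the *tied grid*, both correct actions pay $1$. In the two *noisy grids*, either the correct row or the correct column instead pays a Bernoulli($c$) reward. A *learner* is any randomized procedure that reads sampled rewards and outputs a $\beta$-reined run, from an initialization of its choice.

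**Corollary 6.1 (Training from scratch).** Assume the hypotheses of Theorem 4.4 and $w>\delta$, and let $0\le\eta\le\tau$. Suppose that on the tied grid, with probability $p$, a learner reaches return at least $1-\eta$ after reading at most $n$ rewards. Then on one of the noisy grids, with probability at least $pc^n/2$, it reaches return at least $(1-\eta)c$ and afterwards either falls below $(1-\tau)c$ or never exceeds $1-\sigma(1-c)$.

The hypotheses hold for all small $\delta$ whenever $\tau<(\sigma^2-\beta-2/K)/4$. For $\delta\le1/n$, the probability is at least $p/6$.

## 7 Conclusion & Limitation

Monotonic improvement can require a large task representation shift, and $\beta^*$ gives the worst-case amount. A smaller shift must be paid for with spare symbols, a temporary loss or a lower final return.

Our upper bounds are existence results. They use the true returns and a known target, and their encoder updates need not increase $I(Z;M)$. The monotonic run in Theorem 4.5 may also hold the return flat for many rounds. Our lower bounds are worst-case statements about sampled discrete representations. Continuous representations remain open.

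## References

- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- D. Chakraborty et al. Clustering with label consistency. arXiv:2512.19654, 2025.
- P. Dütting et al. The cost of consistency: Submodular maximization with constant recourse. arXiv:2412.02492, 2024.
- S. Fu, Q. Zhang, D. Tao. A sharp barrier of consistent submodular maximization. arXiv:2609.09986, 2026.
- A. Gadekar, A. Gionis, T. Marette. Label-consistent clustering for evolving data. arXiv:2512.15210, 2025.
- V. Guruswami, Karthik C. S., P. Manurangsi, X. Ren, K. Wu. On inapproximability of reconfiguration problems. arXiv:2312.17140, 2023.
- T. Ito et al. On the complexity of reconfiguration problems. *Theoretical Computer Science*, 2011.
- T. Ji et al. When to update your model: Constrained model-based reinforcement learning. *NeurIPS*, 2022.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
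- L. Li, R. Yang, D. Luo. FOCAL: Efficient fully-offline meta-reinforcement learning via distance metric learning and behavior regularization. *ICLR*, 2021.
- L. Li et al. Towards an information theoretic framework of context-based offline meta-reinforcement learning. arXiv:2402.02429, 2024.
- M. Nakhaei, A. Scannell, K. Luck, J. Pajarinen. Temporal consistency improves generalization in contextual offline meta reinforcement learning. arXiv:2603.02935, 2026.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- N. Ohsaka, T. Matsuoka. Reconfiguration problems on submodular functions. *WSDM*, 2022.
- J. Schulman et al. Trust region policy optimization. *ICML*, 2015.
- D. Shi et al. Self-confirming superposition traps in reinforcement learning. arXiv:2609.32966, 2026.
- H. Yuan, Z. Lu. Robust task representations for offline meta-reinforcement learning via contrastive learning. *ICML*, 2022.
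- H. Zhang et al. Scrutinize what we ignore: Reining in task representation shift of context-based offline meta reinforcement learning. *ICLR*, 2025. arXiv:2405.12001.

## 8 Appendix

### 8.1 Useful Lemmas

Throughout, write

$$D=\delta+\tau,\qquad \ell(v)=v(\sigma+\delta-v).$$

When $\beta^*>0$, also write $u=(\sigma+\delta+w)/2$ and $e^*=(w+\delta h)/(1+\delta)$. Then $h=1-\sigma+u$. The roots of $\ell=D$ are $u-w$ and $u$, so

$$u(u-w)=D,\qquad \ell(u-e)=D-e(e-w)\quad\text{for all }e.\tag{1}$$

**Lemma 8.1 (Parameters).** If $\beta^*=0$, then $\ell\le D$ on $[0,\sigma]$. Otherwise $w\le e^*\le u\le\sigma$ and $u\le h\le1$. In both cases $\beta^*\le\sigma^2$.

*Proof.* The maximum of $\ell$ is $(\sigma+\delta)^2/4$, and $\ell(\sigma)=\sigma\delta\le D$. If $\delta\ge\sigma$, then $\ell$ increases on $[0,\sigma]$. These facts give the first claim.

Otherwise $\sigma$ lies to the right of the maximizer, so $\ell(\sigma)\le D$ gives $u\le\sigma$. Hence $u\le h\le1$ and $u-w=D/u\ge\delta$. Since $h\ge w$, we have $e^*\ge w$. Finally, $(1+\delta)(u-e^*)=(u-w)-\delta(1-\sigma)\ge0$. ∎

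The next lemma is the standard rounding argument of Beck & Fiala (1981).

**Lemma 8.2 (Rounding).** Given a list of $K$ probability vectors and $d$ affine functions of the list, there is a list with the same function values in which no support has grown and all but at most $d$ vectors are point masses.

*Proof.* Each vector that is not a point mass can trade mass between two of its positive entries. If there are more than $d$ such vectors, a nonzero combination of these trades preserves all $d$ functions. Follow it until an entry vanishes, and repeat. ∎

We apply this to $y\in[0,1]^K$ through the vectors $(y_i,1-y_i)$. We write $\bar y$ for the mean of $y$. With at most $d$ fractional entries,

$$K\bar y\le|\operatorname{supp}y|\le K\bar y+d.$$

A function of two lists is *bi-affine* if it is affine in each. Such functions are preserved by rounding one list and then the other.

**Plans.** Fix two $K$-symbol agents $P_{\rm old}$ and $P_{\rm new}$. Name their symbols $o_1,\dots,o_K$ and $n_1,\dots,n_K$, and let $\pi_\omega$ be the policy attached to the name $\omega$.

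A *plan* $p$ assigns to each context a sub-probability distribution on these $2K$ names. Its support is the set of names it ever outputs, and its value is

$$\mathrm{val}(p)=\mathbb E_x\sum_\omega p(\omega|x)\,r(x,\pi_\omega).$$

An agent *realizes* $p$ if there is an injection $\iota:\operatorname{supp}p\to[L]$ such that symbol $\iota(\omega)$ carries the policy $\pi_\omega$ and $q(\iota(\omega)|x)\ge p(\omega|x)$. Rewards are nonnegative, so such an agent has return at least $\mathrm{val}(p)$. Every plan with at most $L$ names can be realized.

**Lemma 8.3 (Moving between plans).** Let $P,P'$ realize $p,p'$, where $|\operatorname{supp}p\cup\operatorname{supp}p'|\le L$. Then a $\beta$-reined run of $\lceil1/\beta\rceil$ rounds leads from $P$ to a relabeling of $P'$, with all returns at least $\min\{\mathrm{val}(p),\mathrm{val}(p')\}$.

*Proof.* Extend the injection $\iota$ of $P$ to the union of the supports, and relabel $P'$ so that its injection agrees with $\iota$. Interpolate the encoders linearly in equal steps. At intermediate agents, place $\pi_\omega$ at $\iota(\omega)$ for every $\omega$ in the union. Each such agent realizes a convex combination of $p$ and $p'$. ∎

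For $a,b\in[0,1]^K$, define the plan $p_{a,b}$ as follows. Given $x$, draw $i$ and $j$ independently from the old and new encoders. Output $n_j$ with probability $b_j$. Failing that, output $o_i$ with probability $a_i$, and otherwise output nothing. Its value $F(a,b)$ is bi-affine.

For the rest of this subsection, take the setting of Theorem 4.5. Say that $(a,b)$ is at *position* $v\in[0,\sigma]$ if $\bar a=1-\sigma+v$ and $\bar b=1-v$. For constant vectors, the two coin flips are independent of $(x,i,j)$. At position $v$ they therefore give

$$F=(1-v)J_{\rm new}+v(1-\sigma+v)J_{\rm old}=J_{\rm new}-\ell(v)J_{\rm old}.\tag{2}$$

This is at least $(1-\tau)J_{\rm old}$ exactly when $\ell(v)\le D$.

We use two systems of coordinates: the *old chart* $(y,y')=(\mathbf 1-a,b)$ and the *new chart* $(y,y')=(\mathbf 1-b,a)$. In either chart, write $G(y,y')$ for $F$. Call a pair *balanced* in that chart if

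$$G(\mu y,\mu'y')=G(\mu\bar y\mathbf 1,\mu'\bar y'\mathbf 1)\qquad\text{for }\mu,\mu'\in\{0,1\}.$$

By bi-affinity, this then holds for all $\mu,\mu'\in[0,1]$. Constant pairs are balanced, and balanced pairs satisfy (2). Balance survives scaling either vector down. It also survives any change that preserves the means and the three values $G(y,0)$, $G(0,y')$ and $G(y,y')$. Each vector affects only two of these three values.

Call two agents *joined* if a $\beta$-reined run with all returns at least $(1-\tau)J_{\rm old}$ leads from one to a relabeling of the other. Runs can be reversed and relabeled, so this relation is symmetric and transitive.

**Lemma 8.4 (Descent).** Let $(a,b)$ be at position $v$, with at most 8 fractional entries in each vector, and let $P$ realize $p_{a,b}$.

1. If the pair is balanced in the old chart and $\ell\le D$ on $[v,\sigma]$, then $P$ is joined to $P_{\rm old}$.
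2. If the pair is balanced in the new chart and $\ell\le D$ on $[0,v]$, then $P$ is joined to $P_{\rm new}$.

In both cases $O(K/\beta)$ rounds suffice.

*Proof.* In either chart $\bar y'-\bar y=1-\sigma\ge0$. The plan uses only names with $y_i<1$ from one agent and names with $y'_j>0$ from the other.

While $\bar y>0$, scale both vectors so that each mean falls by $\min\{1/K,\bar y\}$. Then round both, preserving the means and balance. This gives $(\hat y,\hat y')$, with supports contained in those of $(y,y')$ and at most 3 fractional entries each. The position moves toward $\sigma$ in the old chart and toward $0$ in the new chart. By (2), the value stays at least $(1-\tau)J_{\rm old}$.

We count the names used by two consecutive plans. If $i\in\operatorname{supp}\hat y$ and neither $y_i$ nor $\hat y_i$ is fractional, then $y_i=\hat y_i=1$, and neither plan uses that name. There are at least $(K\bar y-1)-8-3$ such indices. On the other side, both plans use only names in $\operatorname{supp}y'$. The union therefore has size at most

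$$(K-K\bar y+12)+(K\bar y'+8)=(2-\sigma)K+20\le L,$$

and Lemma 8.3 applies.

After at most $K$ steps, $y=0$. The $K$ names on the $y$ side together with $\operatorname{supp}y'$ then number at most $(2-\sigma)K+8$. The agent $P_{\rm old}$ realizes the plan "output $o_i$", of value $J_{\rm old}$, and $P_{\rm new}$ realizes "output $n_j$", of value $J_{\rm new}$. One more use of Lemma 8.3 finishes each case. ∎

### 8.2 Missing Proofs

#### Proof of Theorem 4.4

**Step 1: a forbidden interval.** The return on the grid is linear in each $\pi_z$. For $t\ge1$, replace the policies by deterministic best responses to the encoder. This leaves the shifts unchanged and does not lower any return, so it suffices to treat the modified run.

In round $t$, at least $2K-L=\sigma K$ actions are carried by no symbol. Call them *unused*. Let $v_t$ be the smaller of $\sigma$ and the fraction of unused columns, and fix a set $S_t$ of $v_tK$ unused columns. The fraction of unused rows is at least $\sigma-v_t$.

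Let $\Lambda_t=(1-\text{reward})/c$ be the random loss in round $t$. It equals $0$ if the correct column is played, $\delta$ if the correct row is played, and $1+\delta$ otherwise. Safety gives $\mathbb E\Lambda_t\le D$. Also,

$$\mathbb E[\Lambda_t\mid j]\ge Y_t:=\sigma+\delta-v_t\qquad(j\in S_t).\tag{3}$$

Hence $\ell(v_t)\le\mathbb E\Lambda_t\le D$, and so $v_t\notin(u-w,u)$.

The row agent has $v_0=\sigma\ge u$. Suppose $v_t\ge u$ for all $t$. Since $\ell$ decreases on $[u,\sigma]$, we get $\mathbb E\Lambda_t\ge\ell(\sigma)=\sigma\delta$, which is the claimed bound.

It remains to exclude two consecutive rounds, renamed 1 and 2, with $v_1\ge u$ and $v_2=u-e$ for some $e\ge w$.

**Step 2: coupling the rounds.** Given the task, couple the two symbols maximally, so that overall they differ with probability at most $\beta$. Let $E$ be the event that round 1 plays the correct row and round 2 plays the correct column. If $E$ occurs and the symbols agree, the common symbol determines the task. This can happen for at most $L$ tasks, so

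$$\Pr(E)\le\beta+L/K^2\le\beta':=\beta+2/K.$$

For $\lambda\in\{0,1\}$, let $\Xi=\Lambda_2+(\delta+\lambda)(\Lambda_1+\mathbb 1_E)$. Then

$$\mathbb E\,\Xi\le D+(\delta+\lambda)(D+\beta').\tag{4}$$

**Step 3: a lower bound, column by column.** Let $H$ be the event that round 2 plays the correct column. For $j\in S_1$, round 1 cannot play the correct column. Checking the possible outcomes gives

$$\Lambda_1+\mathbb 1_E\ge\delta+\mathbb 1_H,\qquad \Lambda_2+(\delta+\lambda)\mathbb 1_H\ge\delta+\lambda\,\mathbb 1[\text{row }i\text{ is unused in round 2}].$$

Therefore

$$\mathbb E[\Xi\mid j]\ge B:=\delta(1+\delta)+\lambda Y_2\qquad(j\in S_1).$$

We use this bound on $S_1\setminus S_2$. By (3), the conditional mean is at least $Y_2+(\delta+\lambda)Y_1$ on $S_1\cap S_2$ and at least $Y_2$ on $S_2\setminus S_1$.

Since $Y_1\le1+\delta$ and $Y_1\le Y_2$, we have $B\ge(\delta+\lambda)Y_1$. The total is thus smallest when $S_2\subseteq S_1$, which gives

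$$\mathbb E\,\Xi\ge v_2Y_2+(\delta+\lambda)v_2Y_1+(v_1-v_2)B.\tag{5}$$

**Step 4: optimizing.** The right side of (5) is affine in $v_1$, with slope $B-(\delta+\lambda)v_2$. This slope is nonnegative because $v_2\le1$ and $v_2\le(\sigma+\delta)/2\le Y_2$. We may therefore replace $v_1$ by $u$, so that $Y_1=u-w$ and $Y_2=u-w+e$.

By (1), $v_2Y_2=D-e(e-w)$ and $v_2Y_1=D-e(u-w)$. Combining (4) and (5), and using $1+\delta-(u-w)=h$, we obtain

$$(\delta+\lambda)\beta'\ge e\,\big[\,w+\delta h-(1-\lambda)e\,\big].$$

If $e\ge e^*$, take $\lambda=1$ to get $\beta'\ge ee^*\ge(e^*)^2$.

If $w\le e\le e^*$, take $\lambda=0$ to get $\beta'\ge e(w+\delta h-e)/\delta$. This function is concave in $e$. It equals $wh$ at $e=w$ and $(e^*)^2$ at $e=e^*$.

In both cases $\beta'\ge\beta^*$, a contradiction. ∎

**Remark.** The proof applies to any $\beta$-reined run whose returns are at least $(1-\tau)c$ and whose first agent has deterministic policies with $v_0>u-w$.

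#### Proof of Theorem 4.5

**Step 1: the jump.** If $\beta^*=wh>0$, use *rule I* with $e=w$. Otherwise, if $\beta^*>0$, use *rule II* with $e=e^*$. If $\beta^*=0$, use rule I with $u=e=0$ and $h=1-\sigma$. By Lemma 8.1, $\ell\le D$ on both $[u,\sigma]$ and $[0,u-e]$.

Give each name a distribution over three types:

- *stay*: present before and after the jump;
- *swap*: present only before the jump if the name is old, and only after it if the name is new;
- *off*: present on neither side.

Initially, every old name has the distribution $(h-e,\,e,\,1-h)$ and every new name has $(1-u,\,e,\,u-e)$. These are probability vectors by Lemma 8.1. Let $(a^-,b^-)$ and $(a^+,b^+)$ be the probabilities of presence before and after the jump. They are at positions $u$ and $u-e$.

Given $x$, draw $i$ and $j$ as before, draw their types independently, and read off two entries from the table.

| Type of $n_j$ | Type of $o_i$ | Before | After |
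|---|---|---|---|
| stay | any | $n_j$ | $n_j$ |
| swap | stay | $o_i$ | $n_j$ under rule I, $o_i$ under rule II |
| swap | swap | $o_i$ | $n_j$ |
| swap | off | $[n_j]$ | $n_j$ |
| off | stay | $o_i$ | $o_i$ |
| off | swap | $o_i$ | $[o_i]$ |
| off | off | $[o_i]$ | $[o_i]$ |

The unbracketed entries define two plans. The first is $p_{a^-,b^-}$, and we call the second $p^+$. Let $\chi$ be the probability that the two entries are different names, ignoring brackets. Both $\chi$ and $\mathrm{val}(p^+)$ are bi-affine in the two lists of type distributions.

For the initial lists, rule I gives $\chi=eh$ and $\mathrm{val}(p^+)=J_{\rm new}-\ell(u-e)J_{\rm old}$. Rule II gives $\chi=e^2$ and

$$\mathrm{val}(p^+)=J_{\rm new}-\big[\ell(u-e)+\delta e(h-e)\big]J_{\rm old}=J_{\rm new}-DJ_{\rm old},$$

by (1) and the identity $e^*-w=\delta(h-e^*)$. In every case $\chi=\beta^*$ and $\mathrm{val}(p^+)\ge(1-\tau)J_{\rm old}$.

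**Step 2: rounding.** Round the old list and then the new list. Each time, preserve eight affine functions:

- the two mean presences of that list;
- the two values it affects in the balance of $(a^-,b^-)$ in the old chart;
- the two values it affects in the balance of $(a^+,b^+)$ in the new chart;
- $\chi$ and $\mathrm{val}(p^+)$.

Let $A^-$ and $A^+$ be the sets of names with positive presence before and after the jump. Each has size at most $(2-\sigma)K+16\le L$.

Choose a map $\iota$ from all names to $[L]$ that is injective on $A^-$ and on $A^+$. Such a map is obtained by assigning $A^-\cap A^+$ first. Let $P^-$ and $P^+$ emit the image under $\iota$ of their table entry, bracketed or not. Let $P^\pm$ carry $\pi_\omega$ at $\iota(\omega)$ for each $\omega\in A^\pm$.

These agents realize $p_{a^-,b^-}$ and $p^+$, and their shift is at most $\chi\le\beta$. Hence they are joined.

**Step 3: the two sides.** Lemma 8.4 joins $P^-$ to $P_{\rm old}$. Both $p^+$ and $p_{a^+,b^+}$ are supported in $A^+$ and have value at least $(1-\tau)J_{\rm old}$. Lemma 8.3 therefore joins $P^+$ to an agent realizing $p_{a^+,b^+}$, and Lemma 8.4 joins that agent to $P_{\rm new}$. The total length is $O(K/\beta)$.

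**Step 4: monotonicity.** Let $\tau=0$, and let $\pi_\circ$ have return $J_\circ=\mathbb E_x r(x,\pi_\circ)\le J_{\rm new}$. We alter only the policies of the intermediate agents, which leaves all shifts unchanged.

If $J_\circ\ge J_{\rm old}$, use $\pi_\circ$ at every symbol. Otherwise, mix each $\pi_z$ with $\pi_\circ$. The return is continuous in the mixing weight, so some weight makes it exactly $J_{\rm old}$. Either way, the run is monotonic. ∎

#### Proof of Corollary 4.6

For the first claim, apply Theorem 4.5 with $\sigma=\sqrt\beta$. Lemma 8.1 gives $\beta^*\le\beta$, and a best $K$-symbol agent is no worse than any policy that ignores $z$.

For the second claim, $\sigma=2-L/K$ satisfies $\sigma^2>\beta+2/K$. Since $\beta^*(\sigma,\delta,0)\to\sigma^2$ as $\delta\to0$, Theorem 4.4 applies for small $\delta$. ∎

#### Proof of Theorem 4.7

(a) Here $c>1/2$, so $\delta<1$. For $\sigma=1$ and $\tau=0$ we have $w=1-\delta$ and $h=1$, hence $\beta^*=\min\{2-1/c,\ c^2\}$. This exceeds $\beta+2/K$ exactly when $c>\alpha(\beta+2/K)$. Theorem 4.4 then bounds every return by $c$.

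(b) Let the old agent be $P$, with return $J$, and let the new agent be optimal. Suppose the supports of $a,b\in[0,1]^K$ have total size at most $K$. Keep the old policies indexed by $\operatorname{supp}a$ in place, and install the new policies indexed by $\operatorname{supp}b$ at distinct other symbols. The updated encoder draws $i$ and $j$, and either *switches* to the symbol of $n_j$ or emits $i$.

*Rule I.* Switch with probability $b_j$. Start from constant vectors with $\bar a=(1-\beta-6/K)_+$ and $\bar b=\beta$. The return is at least $F(a,b)$, which for these vectors equals

$$\beta J^\star+(1-\beta)\bar aJ\ \ge\ \beta J^\star+\big((1-\beta)^2-6/K\big)J.$$

*Rule II.* Switch with probability $(1-a_i)b_j$. Start from constant vectors with $\bar a=(1-\sqrt\beta-6/K)_+$ and $\bar b=\beta/(1-\bar a)\le\sqrt\beta$. The return is at least $\mathbb E[(1-a_i)b_j\,r(x,\pi_{n_j})+a_i\,r(x,\pi_{o_i})]$, which for these vectors equals

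$$\beta J^\star+\bar aJ\ \ge\ \beta J^\star+\big(1-\sqrt\beta-6/K\big)J.$$

Under both rules, the overall probability of switching is $\beta$, and it bounds the shift.

Now round $a$ and then $b$, each time preserving the mean, the switching probability and the displayed return bound. If $\bar a=0$, the support condition holds trivially. Otherwise the supports have total size at most $K(\bar a+\bar b)+6\le K$. Since $\min\{2\beta-\beta^2,\sqrt\beta\}=\beta/\alpha(\beta)$, the better of the two rules gives the one-round bound.

Finally, let $\nu=\beta/\alpha(\beta)+6/K\ge\beta$ and $J_\infty=\beta J^\star/\nu\ge(\alpha(\beta)-6/(\beta K))J^\star$. The bound reads $J(P')-J\ge\nu(J_\infty-J)$. Apply the update whenever $J<J_\infty$, and otherwise keep the agent. This run is monotonic, and each round multiplies $(J_\infty-J)_+$ by at most $1-\beta$. ∎

#### Proof of Corollary 6.1

On the tied grid, consider the first round in which the stated event occurs. Take a deterministic best response to that round's encoder, with a fixed rule for ties. It leaves unused at least a fraction $\sigma/2$ of the columns or of the rows. One of these two cases has probability at least $p/2$. By symmetry, assume it is the columns.

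Now run the learner on the grid with noisy rows. Any tied-grid transcript of at most $n$ rewards has at least $c^n$ times its original probability. So the same agent is reached, in the same case, with probability at least $pc^n/2$.

On this grid, both that agent and its best-response version have return at least $(1-\eta)c$. The latter has $v_0\ge\sigma/2>u-w$, because $w>\delta$. Start the remaining run from this version. If its returns stay at least $(1-\tau)c$, the remark after the proof of Theorem 4.4 bounds them by $1-\sigma(1-c)$. ∎
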